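# Single Place Fields from Slowness and Overcomplete Sparse Coding: An Asymptotic Theory in Any Dimension

Claude

*Autonomous unpublished manuscript*

In the model of Franzius, Sprekeler, and Wiskott, Slow Feature Analysis (SFA) produces spatially extended oscillations, and sparse coding turns them into place fields. The first step has a mathematical theory, while the second has rested on simulations. We prove that it works, for ideal slow features and asymptotically optimal codes, as the number $J$ of features grows. The configuration space is compact and of any dimension, and the movement statistics are smooth and nondegenerate. If at least $3J/2$ units form a tight frame and maximize their summed fourth moments, then almost every spatially tuned unit has a single field. With $\mathbf K$ the local matrix of second velocity moments, field size scales as $\sqrt{\det\mathbf K}/J$, and the variance-weighted density of fields is proportional to $1/\sqrt{\det\mathbf K}$. Neither law involves how often a place is visited. With exactly $J$ units, including the CuBICA objective of the original simulations, we prove that almost all variance lies in a bounded number of fields per unit.

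## 1 Introduction

Place cells fire in a small part of an animal's environment, and head-direction cells in a small range of orientations. Franzius et al. (2007a) obtained both from visual input with two learning principles. Slowness yields the low eigenfunctions of a differential operator determined by the animal's movement. Sparseness then selects linear combinations of these functions, for instance by independent component analysis (ICA) or by a rotation to maximal kurtosis. In simulations the combinations are localized, a finding that has been reproduced with other implementations (Schüler et al., 2018; Lipshutz et al., 2020).

The analysis of Franzius et al. ends at the slow features, which are not localized. Their paper closes with a prediction, drawn from a one-dimensional approximation, that sparse coding should produce smaller fields where the animal moves slowly. This leaves two questions. Why does sparse coding produce place fields at all? And what determines their positions and sizes?

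The usual theory of ICA does not help, because the slow features are functions of the same few variables and there are no $J$ independent sources to recover. Moreover, kurtosis depends only on the histogram of a unit's activity. It does not distinguish one field from many scattered pieces of the same total size. The units also compete for a fixed subspace, so the best population need not consist of individually best units.

We answer both questions in the limit of many slow features, on any compact connected configuration space with Lipschitz boundary and smooth, nondegenerate movement statistics. The results concern codes whose objective value is asymptotically the global maximum.

The main results, Theorems 5 and 6, assume the summed fourth moment as objective and at least $3J/2$ output units for $J$ features. Apart from a vanishing share of the total variance, each unit then has one field. Field sizes and positions follow the local velocity statistics, with constants that depend on the dimension but not on the room or its occupancy. This establishes the prediction of Franzius et al. for such layers in every dimension.

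With exactly $J$ units we prove less. Almost all variance lies in boundedly many fields per unit (Theorem 7). In a homogeneously explored open field, the main field holds more than 70% of a unit's variance, in the mean for kurtosis and in the root mean square for CuBICA (Theorem 8).

Section 2 defines the problem, section 3 develops the tools, and section 4 states the results. Starred sections are technical, and all proofs are in the appendix.

## 2 Slow features and sparse coding

The configuration space $V$ is the compact closure of a connected open set in a smooth $d$-dimensional manifold. Its boundary is Lipschitz or empty. It carries a smooth volume element $ds$, and we use charts in which $ds$ is Lebesgue measure. Tracks, rooms, mazes, the circle of head directions, and the product of a room with that circle are examples.

Movement is described by the occupancy density $p(s)$ and the conditional second moment $\mathbf K(s)=\langle\mathbf v\mathbf v^T\rangle_{\mathbf v|s}$ of the velocity. Throughout, both are smooth up to the boundary, $p$ is positive, and $\mathbf K$ is positive definite. We write $\langle f\rangle=\int fp\,ds$.

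In an unrestricted function space, the slow features are the nonconstant orthonormal eigenfunctions $g_1,g_2,\dots$ of

$$\mathcal D=-\frac1p\nabla\cdot p\mathbf K\nabla$$

with the natural (Neumann) boundary condition, ordered by their eigenvalues $\Delta_j$ (Franzius et al., 2007a). The sparse coding layer has the following task.

**Optimization problem:** *Given $n\ge J$ and $q\in\{1,2\}$, choose a real $n\times J$ matrix $W$ so that the units $f_i=\sum_{j\le J}W_{ij}g_j$*

$$\textit{maximize}\quad F_q=\sum_{i=1}^n\langle f_i^4\rangle^q\qquad\textit{subject to}\quad W^TW=I. \tag{1}$$

We call any such family of units a *code*. The constraint says that the units form a tight frame. Their variances $\sigma_i=\langle f_i^2\rangle$ lie in $[0,1]$ and sum to $J$. A sequence of codes with $J\to\infty$ is *asymptotically optimal* if $F_q\ge(1-o(1))\max F_q$. This covers three standard procedures.

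* For $n=J$ and $q=1$, problem (1) is the rotation to maximal kurtosis.
* CuBICA (Blaschke and Wiskott, 2004) has $n=J$ and maximizes a positive combination of squared third and fourth cumulants. This is a multiple of $F_2$ up to $O(J^2)$, while $\max F_2$ has order $J^3$ (Theorem 3 and the proof of Theorem 7). Its global maximizers are therefore asymptotically optimal for $q=2$.
* For $n>J$, append $n-J$ channels of independent standard Gaussian noise to the slow features and rotate all $n$ signals to maximal kurtosis. The mean responses form a code, and the summed excess kurtosis is $F_1-3\sum\sigma_i^2=F_1-O(J)$. Since $\max F_1$ has order $J^2$, the maximizers are asymptotically optimal for $q=1$.

Distances in $V$ are measured in the Riemannian metric $\mathbf K^{-1}$, so they are travel times at the typical local speed. We put

$$Z=\int_V\frac{ds}{\sqrt{\det\mathbf K}},\qquad \nu(s)=\frac1{Z\sqrt{\det\mathbf K(s)}},\qquad h=\Big(\frac ZJ\Big)^{1/d}, \tag{2}$$

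and also write $\nu$ for the probability measure $\nu(s)ds$.

For a nonzero unit, the *center* $s_i$ is the center of a smallest closed ball that holds at least three quarters of its variance. Its *size* is

$$a_i=\frac{\big(\int f_i^2\,ds\big)^2}{\int f_i^4\,ds}.$$

For the indicator function of a set, this is the volume of the set. Zero units are omitted from sums involving $s_i$ or $a_i$.

## 3 Theoretical methods

The main argument has two parts. First, if the number of units is unrestricted, weak units are unstable: an optimal unit is either zero or has variance at least $2/3$. Second, cutting all units into spatially separate pieces hardly changes the objective, so the pieces are nearly optimal too and must obey nearly the same bound. A unit has variance at most one, so it cannot contain two such pieces.

### 3.1 A gap in the variances*

Let $m$ be a measure of total mass $v$ and let $E$ be a finite-dimensional subspace of real $L^2(m)$. We write $P$ both for the orthogonal projection onto $E$ and for its kernel. Assume $P(x,x)\le C_0$, and let $w$ be a weight with $0<w\le C_0$.

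We identify a finite family $\psi_1,\dots,\psi_n\in E$ with the operator $\Psi:\mathbb R^n\to E$, $\Psi e_i=\psi_i$. The family is *admissible* if $\Psi\Psi^*\le P$ and *tight* if $\Psi\Psi^*=P$. Put

$$\sigma_i=\|\psi_i\|^2,\qquad k_i=\int w\psi_i^4\,dm,\qquad\Phi(\Psi)=\sum_ik_i .$$

Let $\Phi^*$ be the supremum of $\Phi$ over admissible families of all lengths.

**Theorem 1** *(a) The value $\Phi^*$ is attained by a tight family with at most $\frac32\dim E$ members.*

*(b) If an admissible family has $\Phi\ge\Phi^*-\theta v$ with $0\le\theta\le1$, then*

$$\sum_ik_i\,\big(\tfrac23-\sigma_i\big)_+\le C\theta^{1/3}v, \tag{3}$$

*where $C$ depends only on $C_0$.*

### 3.2 A flat model*

Let $\Omega\subset\mathbb R^d$ be the centered ball of volume one. For an integer $L$, let $Q=[0,L)^d$ carry Lebesgue measure. Let $E_L$ be the space of real linear combinations of the waves $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$ with $\xi\in\Omega\cap L^{-1}\mathbb Z^d$. Its projection $\Pi_L$ has constant diagonal $\dim E_L/L^d$, which tends to one. We only use values of $L$ large enough for it to lie in $[\frac12,2]$.

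Write $c_LL^d$ for the value $\Phi^*$ of $E_L$ with $w=1$. Inequality (3) says nothing about diffuse units, whose $k_i$ is negligible. The next statement excludes those as well.

**Theorem 2** *The numbers $c_L$ lie between two positive constants that depend only on $d$. For every $\eta>0$ there is $\theta=\theta(d,\eta)>0$ such that each admissible family in $E_L$ with $\Phi\ge(c_L-\theta)L^d$ satisfies*

$$\sum_{i:\ \sigma_i<2/3-\eta}\sigma_i\le\eta L^d .$$

### 3.3 Reduction to the flat model*

We use two classical results. The Neumann heat kernel on a Lipschitz domain is $O(t^{-d/2})$ for $t\le1$ (Davies, 1989), which gives

$$\sum_{\Delta_j\le\lambda}g_j(s)^2\le C\lambda^{d/2}\qquad(s\in V,\ \lambda\ge1). \tag{4}$$

The local Weyl law (Hörmander, 1968) states that

$$p(s)\sum_{\Delta_j\le\lambda}g_j(s)g_j(s')=(2\pi)^{-d}\int_{\xi^T\mathbf K(s)\xi\le\lambda}e^{i(s-s')\cdot\xi}\,d\xi+o(\lambda^{d/2}), \tag{5}$$

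uniformly for $s$ in compact subsets of an interior chart and $|s-s'|=O(\lambda^{-1/2})$.

Divide the interior of $V$, up to a null set, into finitely many open sets, each relatively compact in a chart of the ambient manifold. The *patches* are the cubes of a coordinate grid of side $J^{-1/(2d)}$ that lie inside these sets. On each patch let $\mathbf K_J$ be the value of $\mathbf K$ at its midpoint, and let $\mathbf K_J=\mathbf K$ elsewhere. Define

$$\nu_J=\frac1{Z\sqrt{\det\mathbf K_J}},\qquad dm=J\nu_J\,ds,\qquad\psi_i=f_i\sqrt{\frac p{J\nu_J}},\qquad w=\frac{\nu_J}p. \tag{6}$$

Then $\nu_J\to\nu$ uniformly and $m(V)=J+o(J)$. The map $f\mapsto\psi$ is an isometry onto $L^2(m)$. From now on $E$ is the image of the span of $g_1,\dots,g_J$. Codes correspond to tight families in $E$, and $\langle f_i^4\rangle=Jk_i$.

For fixed $L$, fill each patch, apart from a boundary layer, with disjoint translates of $h\mathbf K_J^{1/2}Q$. We call these *blocks*. They cover all but $o(J)$ of the measure $m$, and for large $J$ their diameters are at most $2\sqrt d\,Lh$. The affine map from $Q$ onto a block takes Lebesgue measure to $m$. We can therefore let $P_L$ be the projection that acts as $\Pi_L$ on each block and as zero elsewhere. The subscript HS denotes the Hilbert–Schmidt norm.

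**Theorem 3** *The diagonal $P(s,s)$ is bounded uniformly in $s$ and $J$, and $\int|P(s,s)-1|\,dm=o(J)$. For fixed $L$,*

$$\|P-P_L\|_{HS}^2=(\varepsilon_L+o(1))J,$$

*where $\varepsilon_L$ depends only on $d$ and $L$ and tends to zero as $L\to\infty$.*

On a block, the occupancy enters only through the nearly constant factor $w$, which does not affect what is optimal there. By Theorem 1(a), the blocks do not compete for units once $n\ge3J/2$. Each block can thus reach its own optimum.

**Theorem 4** *The limit $\kappa_d=\lim_{L\to\infty}c_L>0$ exists. If $n\ge3J/2$, then*

$$\max F_1=(\kappa_d+o(1))\,J^2\int_V\frac{\nu^2}p\,ds,$$

*and for all asymptotically optimal codes the measures $J^{-1}\sum_i\psi_i^4\,dm$ converge weakly to $\kappa_d\nu$.*

## 4 Results

In this section $V$, $p$, and $\mathbf K$ are fixed as in section 2, and $J\to\infty$.

### 4.1 Single fields

**Theorem 5** *There is a function $\delta_d(R)$, depending only on the dimension and tending to zero as $R\to\infty$, with the following property. Let $q=1$ and $n\ge3J/2$. Every asymptotically optimal sequence of codes satisfies*

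$$\limsup_{J\to\infty}\ \frac1J\sum_i\int_{\operatorname{dist}(s,s_i)>Rh}f_i^2\,p\,ds\le\delta_d(R). \tag{7}$$

*Moreover, for every $\eta>0$ the units with $\sigma_i<\frac23-\eta$ have total variance $o(J)$.*

Call a unit *tuned* if $\sigma_i\ge\frac12$. There are between $J-o(J)$ and $\frac32J+o(J)$ tuned units, and all other units together carry a vanishing share of the variance. For large $R$, almost every tuned unit has almost all its variance in one ball of radius $Rh$. This is what we mean by a single field. Side lobes within the ball are not excluded.

In physical coordinates the ball is approximately an ellipsoid. Its semi-axes are $Rh$ times the root mean square speeds along the principal directions of $\mathbf K(s_i)$.

### 4.2 Density and size of the fields

Define the relative size $\alpha_i$ of a unit by

$$a_i=\alpha_i\,\frac{Z\sqrt{\det\mathbf K(s_i)}}J. \tag{8}$$

**Theorem 6** *Under the assumptions of Theorem 5, every Borel set $U\subset V$ whose boundary has measure zero satisfies*

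$$\frac1J\sum_{s_i\in U}\sigma_i\to\nu(U),\qquad\frac1J\sum_{s_i\in U}\frac{\sigma_i^2}{\alpha_i}\to\kappa_d\,\nu(U). \tag{9}$$

*For every $\epsilon>0$ there is $C=C(d,\epsilon)$ such that, for large $J$, the units with $\alpha_i\notin[1/C,C]$ have total variance at most $\epsilon J$.*

The first limit gives the density of fields, each counted with its variance. In particular, the number of tuned units centered in $U$ lies between $J\nu(U)$ and $\frac32J\nu(U)$, up to $o(J)$.

The second limit says that the variance-weighted mean of $\sigma_i/\alpha_i$ tends to the same constant in every region of every environment. Together with the bounds on $\alpha_i$, this makes (8) a law for field size. The density $p$ appears in neither limit, although the objective itself depends on it.

### 4.3 As many units as features

For $n=J$ there are no spare units to receive the pieces of a cut, so the previous argument is unavailable. A different one still shows that the code is localized on the scale $h$.

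**Theorem 7** *Let $n=J$ and $q\in\{1,2\}$. For every $\epsilon>0$ there are $N$ and $R$, depending on $\epsilon,V,p,\mathbf K$, with the following property. For any asymptotically optimal sequence of codes and all large $J$, there are sets $V_i$, each a union of at most $N$ balls of radius $Rh$, such that*

$$\frac1J\sum_i\int_{V\setminus V_i}f_i^2\,p\,ds\le\epsilon .$$

A typical unit is thus concentrated on a fraction $O(1/J)$ of the environment.

### 4.4 Open field

Suppose the features depend on position alone, as they do when head rotation is fast enough. Then $d=2$. For homogeneous exploration, $p$ and $\mathbf K$ are constant, so $p=\nu$. In this case one field dominates even without additional units.

**Theorem 8** *Let $d=2$, $p=\nu$, $n=J$, and $q\in\{1,2\}$. Let $\mu_i(R)$ be the largest variance that $f_i$ has in one ball of radius $Rh$. There is an $R$ such that all asymptotically optimal sequences of codes satisfy*

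$$\liminf_{J\to\infty}\Big(\frac1J\sum_i\mu_i(R)^q\Big)^{1/q}>0.7 .$$

The original simulations, with 16 features, likewise showed a single peak in most units and several peaks in some.

### 4.5 Linear track and head direction

For $d=1$, the quantity $\sqrt{K(s)}$ is the local root mean square speed. Under the assumptions of Theorem 5, field length is proportional to this speed in the sense of Theorem 6. The variance-weighted number of fields on a stretch of track is asymptotically proportional to $\int ds/\sqrt K$, the time needed to traverse the stretch once. Traversing it more often at the same speed changes neither law. On the circle of head directions the same statements hold with angular speed in place of running speed.

## 5 Discussion

The objective (1) does not refer to distance, yet its maximizers are local. The geometry enters through the span of the slow features, whose projection nearly decouples distant places. The fourth moment enters through the threshold $2/3$. Its reciprocal is the number of units per feature that suffices, and the fact that it exceeds $1/2$ makes the fields single.

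The results have definite limits. They are asymptotic and give no error bound for the small $J$ of the original simulations. They assume ideal slow features. They concern near-global optima, and do not show that a particular learning rule reaches one. Competitive learning is not covered.

### Related work

The closest work is that of Franzius et al. (2007a,b), who found the effect numerically and predicted the dependence of field size on speed. Later theory of slowness describes the features before sparse coding (Sprekeler and Wiskott, 2008; Klindt et al., 2026). Guarantees for ICA and varimax rotation assume independent latent factors (Comon, 1994; Rohe and Zeng, 2023). Tight frames as a constraint for overcomplete ICA appear in Le et al. (2011).

Sengupta et al. (2018) derived localized receptive fields for a different objective, nonnegative similarity matching, with analytical solutions on symmetric manifolds. Our results need neither symmetry nor nonnegativity. Ganguli and Simoncelli (2014) assume a population of localized tuning curves and find that infomax places them in proportion to stimulus probability. Theorem 6 makes a different prediction, which could be tested by varying the frequency of visits at fixed speed.

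In electronic structure theory, the summed fourth power is the density localization criterion of von Niessen (1972). Localized bases of spectral subspaces are routinely constructed there by projecting local trial functions (Marzari et al., 2012; Damle et al., 2015). We borrow this device for our comparison families. The existence of a localized basis does not, however, show that an optimizer of (1) is localized.

Three other ideas in the proofs are borrowed. Decomposition into blocks is the standard route to thermodynamic limits (Ruelle, 1969). Treating diffuse and split units separately follows the concentration-compactness principle of Lions (1984). Deducing locality from polynomial approximation is a method reviewed by Benzi et al. (2013).

### Future perspectives

We have shown that the factor $3/2$ is sufficient, but not that it is necessary. Whether Theorem 5 holds in every dimension for $n=J$ remains open. The shapes and arrangement of optimal fields in the plane are also undetermined, as is the exact value of $\kappa_2$.

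### Conclusion

With many ideal slow features and a moderately overcomplete layer, maximizing the summed fourth moment forces single place fields in any dimension. The local velocity statistics set their density and size.

## 6 Appendix*

### 6.1 Proofs of Theorems

For two families we write $(X,Y)=\sum_i\int X_iY_i\,dm$ and $\rho_X=\sum_iX_i^2$. If $X$ maps into $E$, then

$$\rho_X(x)=|X^*P(\cdot,x)|^2\le\|X\|^2P(x,x). \tag{10}$$

The inequality $|a^4-b^4|\le4|a-b|\max(|a|,|b|)^3$ and Cauchy–Schwarz give

$$\sum_i\int|X_i^4-Y_i^4|\,dm\le4\|X-Y\|_{HS}\Big(\int(\rho_X^3+\rho_Y^3)\,dm\Big)^{1/2}. \tag{11}$$

#### Proof of Theorem 1

We first prove (3) for a tight family $\Psi$ that is within $\theta v$ of the maximum over tight families of the same length.

The Gram matrix $\Gamma=\Psi^*\Psi$ is a projection with diagonal entries $\sigma_i$. For a diagonal matrix $D$ with $\|D\|\le1$ and for $|t|\le1$, put

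$$H=H_D=\Psi D(I-\Gamma),\qquad\Psi_t=(I-t^2HH^*)^{1/2}\Psi+tH .$$

Since $\Psi H^*=0$, the family $\Psi_t$ is tight. In operator norm,

$$\Psi_t=\Psi+tH-\tfrac12t^2HH^*\Psi+O(t^4).$$

By (10), the four-linear form associated with $\Phi$ is bounded by $C_0^3v$ times the product of the operator norms of its arguments. With $G_i=w\psi_i^3$ we obtain

$$\Phi(\Psi_t)=\Phi(\Psi)+4t(G,H)+t^2\Big[6\sum_i\int w\psi_i^2H_i^2\,dm-2(G,HH^*\Psi)\Big]+O(|t|^3v). \tag{12}$$

Taking $t=\pm\sqrt\theta$ shows that

$$|(G,H_D)|\le C\sqrt\theta\,v\quad\text{for every such }D. \tag{13}$$

Here and below, the case $\theta=0$ follows by letting $t\to0$.

Let $S=\{i:\sigma_i<2/3\}$. Give $D$ independent random signs on $S$ and zeros elsewhere. Then $\mathbb EH=0$. Since $H_i=D_i\psi_i-\sum_jD_j\Gamma_{ji}\psi_j$, we have pointwise

$$\mathbb EH_i^2\ge(1-\sigma_i)^2\psi_i^2\qquad(i\in S).$$

Also $\mathbb EHH^*=\Psi D'\Psi^*$, where $D'$ is diagonal with entries $1-\sigma_i$ on $S$ and zero elsewhere. Therefore

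$$\mathbb E(G,HH^*\Psi)=(G,\Psi D'\Gamma)=\sum_{i\in S}(1-\sigma_i)k_i-(G,H_{D'}).$$

Averaging (12) and using (13) gives

$$\theta v\ge2t^2\sum_{i\in S}k_i(1-\sigma_i)(2-3\sigma_i)-Ct^2\sqrt\theta\,v-C|t|^3v .$$

On $S$ we have $(1-\sigma_i)(2-3\sigma_i)\ge\frac23-\sigma_i$. The choice $t=\theta^{1/3}$ yields (3).

For each length $n\ge\dim E$, a maximizing tight family exists by compactness. By (3) with $\theta=0$, its nonzero members have $\sigma_i\ge2/3$. Since $\sum\sigma_i=\dim E$, there are at most $\frac32\dim E$ of them. Hence the maximum is the same for all $n\ge\frac32\dim E$.

Any admissible family can be made tight by appending the images of an orthonormal basis of $E$ under $(P-\Psi\Psi^*)^{1/2}$. This decreases neither $\Phi$ nor the left side of (3). Both (a) and (b) follow. ∎

#### Proof of Theorem 2

Divide $Q$ into cubical *cells* $z$ of side $r$, where $1/r$ is an integer depending only on $d$. Let $u_z$ be their normalized indicator functions and $A$ the projection onto the span of the $u_z$. Functions $y\in E_L$ satisfy $\|\nabla y\|\le C_d\|y\|$. By the Poincaré inequality on each cell, we can fix $r$ so small that $\|y-Ay\|\le\frac12\|y\|$. Thus

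$$\|Ay\|^2\ge\tfrac34\|y\|^2\quad(y\in E_L),\qquad\int y^4\ge(y,u_z)^4\quad(y\in L^4). \tag{14}$$

The second inequality is Hölder's, with $r\le1$.

Let $0\le T\le\Pi_L$. The family $Y_z=T^{1/2}u_z$ lies in $E_L$ and has $YY^*=T^{1/2}AT^{1/2}\le T$. Since $T^{1/2}\ge T$,

$$\sum_z(Y_z,u_z)\ge\operatorname{tr}(TA)\ge\tfrac34\operatorname{tr}T .$$

There are $(L/r)^d$ cells. By (14) and Jensen's inequality,

$$\Phi(Y)\ge c\,(L^{-d}\operatorname{tr}T)^4L^d \tag{15}$$

with $c=c(d)>0$. Taking $T=\Pi_L$ bounds $c_L$ from below, and (10) gives $c_L\le4$.

Now take a family as in the theorem, with $\theta\le1$. Let $T$ be the sum of $\psi_i\psi_i^*$ over its members with $\sigma_i<\frac23-\eta$. By (3), these members contribute at most $C\theta^{1/3}L^d/\eta$ to $\Phi$. Replacing them by the family $Y$ preserves admissibility. Hence

$$c\,(L^{-d}\operatorname{tr}T)^4\le\theta+C\theta^{1/3}/\eta .$$

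For small $\theta$, this gives $\operatorname{tr}T\le\eta L^d$. ∎

#### Proof of Theorem 3

Integrate (5) along the diagonal, using (4) for dominated convergence. The number of eigenvalues up to $\lambda$ is then asymptotic to $Z$ times the volume of the ball of radius $\sqrt\lambda/2\pi$. Consequently $h\sqrt{\Delta_J}/2\pi$ tends to the radius of $\Omega$. Now (4) and (6) bound $P(s,s)$, and therefore also $|P(s,s')|$.

Let $\Pi$ be the projection of $L^2(\mathbb R^d)$ onto the frequencies in $\Omega$. Its kernel is $\beta(x-x')$, where

$$\beta(x)=\int_\Omega e^{2\pi i\xi\cdot x}d\xi,\qquad\beta(0)=1 .$$

A linear change of variables in (5) shows that, in the coordinates of a block, $P(x,x')-\beta(x-x')\to0$. The convergence is uniform over blocks in a compact interior set.

This remains true if the cutoff $J$ divides an eigenspace. Indeed, for any $\eta>0$ the omitted part is a positive kernel dominated by the spectral projection for $((1-\eta)\Delta_J,\Delta_J]$. By (5), the rescaled diagonal of that projection is $O(\eta)+o(1)$, and Cauchy–Schwarz bounds the off-diagonal values.

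Dominated convergence now gives the claim on $P(s,s)$. Applied to $\|P-P_L\|_{HS}^2=J+\operatorname{tr}P_L-2\operatorname{tr}(PP_L)$, it gives

$$\varepsilon_L=1+L^{-d}\dim E_L-2L^{-d}\operatorname{tr}(\Pi\Pi_L),$$

where functions on $Q$ are extended by zero.

The Fourier transform of $L^{-d/2}1_Qe^{2\pi i\xi\cdot x}$ concentrates at $\xi$ as $L\to\infty$. The norm of this function's projection under $\Pi$ therefore tends to one, uniformly for $\xi$ in compact subsets of the interior of $\Omega$. Summing over $\xi\in\Omega\cap L^{-1}\mathbb Z^d$ gives

$$\operatorname{tr}(\Pi\Pi_L)=L^d+o(L^d), \tag{16}$$

and so $\varepsilon_L\to0$. ∎

#### Proof of Theorem 4

Theorem 3 implies $\int P(s,s)^3dm=J+o(J)$, and $P_L(s,s)\le2$. Suppose that $X$ and $Y$ are admissible for $P$ and $P_L$ respectively, and that $Y=P_LX$ or $X=PY$. Then $\|X-Y\|_{HS}\le\|P-P_L\|_{HS}$, so (10) and (11) give

$$\sum_i\int|X_i^4-Y_i^4|\,dm\le(12\sqrt{\varepsilon_L}+o(1))J. \tag{17}$$

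**Upper bound.** Let $\Psi$ be admissible in $E$ and put $Y=P_L\Psi$. The restriction of $Y$ to a block $B$ is admissible in $E_L$, so $\sum_i\int_BY_i^4\,dm\le c_LL^d$. For every continuous $\chi\ge0$ it follows that

$$\frac1J\sum_i\int\chi\psi_i^4\,dm\le c_L\int\chi\,d\nu+12\sqrt{\varepsilon_L}\max\chi+o(1). \tag{18}$$

**Lower bound.** Put an optimal family of $E_L$ on each block, let $Y$ be their union, and set $X=PY$. The weight $w$ tends uniformly to $w_\infty=\nu/p$. Hence (17) gives

$$\frac{\Phi^*}J\ge c_L\int w_\infty\,d\nu-12\sqrt{\varepsilon_L}\max w_\infty-o(1). \tag{19}$$

Compare (19) with (18) for $\chi=w_\infty$, choosing the two block lengths independently. This shows $\limsup c_L\le\liminf c_L$ and $\Phi^*/J\to\kappa_d\int w_\infty d\nu$. By Theorem 1(a), $\max F_1=J\Phi^*$ when $n\ge3J/2$, which proves the formula.

Let $\tau$ be a weak limit point of $J^{-1}\sum_i\psi_i^4dm$ for asymptotically optimal codes. By (18), $\tau\le\kappa_d\nu$. By optimality, both measures give the same integral to the positive function $w_\infty$. They are therefore equal. ∎

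#### Proof of Theorem 5

Fix $0<\eta<1/6$ and take $\theta$ from Theorem 2. Let $Y=P_L\Psi$, and call the functions $1_BY_i$ the *pieces* of unit $i$. Each block has a nonnegative deficit

$$c_LL^d-\sum_i\int_BY_i^4\,dm .$$

By Theorem 4, $\sum_i\int\psi_i^4dm=(\kappa_d+o(1))J$. By (17), the deficits therefore sum to at most $(\theta_L+o(1))J$, where

$$\theta_L=|c_L-\kappa_d|+12\sqrt{\varepsilon_L}.$$

Choose $L$, depending only on $d$ and $\eta$, so that $2\theta_L/\theta+\varepsilon_L<\eta$.

Call a piece *large* if its squared norm is at least $\frac23-\eta$. We have three estimates.

* The squared norms of all pieces sum to $\|P_LP\|_{HS}^2\ge(1-\varepsilon_L-o(1))J$, since $\Psi$ is tight.
* Blocks with deficit above $\theta L^d$ have total measure at most $(\theta_L/\theta+o(1))J$. Since $\rho_Y\le2$, their pieces contribute at most twice this amount.
* On the other blocks, the pieces that are not large contribute at most $(\eta+o(1))J$, by Theorem 2.

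For large $J$, the large pieces thus have total squared norm at least $(1-2\eta)J$.

The pieces of one unit have total squared norm at most $\sigma_i\le1$, and $\frac23-\eta>\frac12$. So each unit has at most one large piece. Let $b_i=\max_B\int_B\psi_i^2dm$. Since $\|1_BY_i\|\le\|1_B\psi_i\|$ and $\sum\sigma_i=J$, we conclude that

$$\sum_i(\sigma_i-b_i)\le2\eta J. \tag{20}$$

Units without a large piece have total variance at most $2\eta J$. They include all units with $\sigma_i<\frac23-\eta$. As $\eta$ can be arbitrarily small, the last claim of the theorem follows.

To prove (7), put $R_0=2\sqrt dL$. Suppose $b_i\ge\frac34\sigma_i>0$. The ball defining $s_i$ then has radius at most $R_0h$. It meets the best block of unit $i$, because both sets hold more than half of the variance. That block thus lies within distance $2R_0h$ of $s_i$, and the variance farther away is at most $\sigma_i-b_i$.

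For every other unit, $\sigma_i\le4(\sigma_i-b_i)$. By (20), the left side of (7) is at most $8\eta$ whenever $R\ge2R_0$. This threshold depends only on $d$ and $\eta$. ∎

#### Proof of Theorem 6

Choose $R_J\to\infty$ with $R_Jh\to0$. Let $r_i$ be the variance of unit $i$ at distances above $R_Jh$ from $s_i$. Theorem 5 gives $\sum r_i=o(J)$. Moreover, $\psi_i^4\le C\psi_i^2$ by (10).

Hence moving the measures $\psi_i^2dm$ and $\psi_i^4dm$ to the point $s_i$ does not change the weak limits of their sums divided by $J$. Since $\sum_i\psi_i^2=P(s,s)$, Theorems 3 and 4 yield

$$\frac1J\sum_i\sigma_i\delta_{s_i}\to\nu,\qquad\frac1J\sum_i\Big(\int\psi_i^4dm\Big)\delta_{s_i}\to\kappa_d\nu. \tag{21}$$

By (6) and (8),

$$\frac{\sigma_i^2}{\alpha_i}=\frac{\int\psi_i^4\,\nu_J\,p^{-2}\,dm}{\nu(s_i)\big(\sigma_i^{-1}\int\psi_i^2\,p^{-1}\,dm\big)^2}.$$

The expression in parentheses is bounded below and equals $p(s_i)^{-1}+o(1)+O(r_i/\sigma_i)$. The numerator is $O(\sigma_i)$ and equals $\nu(s_i)p(s_i)^{-2}\int\psi_i^4dm+o(1)\sigma_i+O(r_i)$. These estimates are uniform in $i$, so

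$$\sum_i\Big|\frac{\sigma_i^2}{\alpha_i}-\int\psi_i^4\,dm\Big|=o(J). \tag{22}$$

Together with (21), this proves (9).

By (9) with $U=V$, the tuned units with $\alpha_i<1/C$ have total variance at most $(2\kappa_d/C+o(1))J$. The untuned units have total variance $o(J)$.

For the upper bound on $\alpha_i$, take $\eta$ and $L$ as in the proof of Theorem 5. A unit with a large piece has $\int\psi_i^4dm\ge1/(4L^d)$ by Cauchy–Schwarz. By (22), all but $o(J)$ of these units have $\alpha_i\le8L^d$. The units without a large piece have total variance at most $2\eta J$. Choosing $\eta$ small and then $C$ large completes the proof. ∎

#### Proof of Theorem 7

Here $\Psi$ is an isometry from $\mathbb R^J$ onto $E$. The objective $\Phi_q=\sum k_i^q=F_q/J^q$ is convex in $\Psi$ and is $O(J)$ on admissible families. Every contraction from $\mathbb R^J$ to $E$ is an average of isometries. Hence no admissible family of length $J$ exceeds $\Phi_q(\Psi)$ by more than $o(J)$.

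The gradient of $\Phi_q$ is $4qG$, where $G_i=k_i^{q-1}w\psi_i^3$. By (10),

$$\sup_i\int|G_i|\,dm\le C,\qquad\sup_s\sum_i|G_i(s)|\le C. \tag{23}$$

The Schur test gives $\|G\|\le C$. Put $M=\Psi^*G$ and $|M|=(M^TM)^{1/2}$. Then $PG=\Psi M$ and $|M|^2=G^*PG$.

**Step 1: $M$ is nearly positive.** Write $M=U|M|$ with $U$ orthogonal. By convexity,

$$o(J)\ge\Phi_q(\Psi U)-\Phi_q(\Psi)\ge4q(\operatorname{tr}|M|-\operatorname{tr}M).$$

Therefore

$$\big\|M-|M|\big\|_{HS}^2\le\|M\|\,\big\|(U-I)|M|^{1/2}\big\|_{HS}^2=2\|M\|(\operatorname{tr}|M|-\operatorname{tr}M)=o(J). \tag{24}$$

**Step 2: $M$ has few small singular values.** Fix $0<\delta<1$. Let $O$ be an orthogonal projection in $\mathbb R^J$ of rank at least $\delta J$, and put $T=\Psi O\Psi^*$. Divide all blocks into cells as in the proof of Theorem 2, and let $A$ be the projection onto the span of their normalized indicators $u_z$. By (14), for a sufficiently large $L=L(\delta)$ and all large $J$,

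$$\|AT\|_{HS}\ge\tfrac{\sqrt3}2\|T\|_{HS}-2\|P-P_L\|_{HS}\ge\sqrt{\delta J/2}.$$

So the numbers $(u_z,Tu_z)\in[0,1]$ sum to at least $\delta J/2$. There are at most $CJ$ cells, and hence at least $\delta J/4$ of these numbers are at least $\delta/(4C)$. Similarly, at least $\delta J/2$ indices satisfy $O_{ii}\ge\delta/2$.

Match $\lceil\delta J/4\rceil$ such indices $i$ with distinct such cells $z(i)$. With independent random signs $\omega_i$, define

$$\Psi'=\Psi(I-O)+T\Big(\sum_{i\text{ matched}}\omega_i\,u_{z(i)}e_i^T\Big)O .$$

The two summands are contractions that act on orthogonal subspaces and have orthogonal ranges. Thus $\Psi'$ is admissible.

Write $\psi_i^\circ=\Psi(I-O)e_i$. For matched $i$, we have pointwise

$$\mathbb E(\psi_i')^4\ge\big(\mathbb E(\psi_i')^2\big)^2\ge(\psi_i^\circ)^4+O_{ii}^4(Tu_{z(i)})^4 .$$

For the other indices the same holds without the last term. By (14), that term has weighted integral at least $c\delta^8$. Jensen's inequality and $(a+b)^q\ge a^q+b^q$ now give a constant $\gamma=\gamma(\delta)>0$ with

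$$\mathbb E\Phi_q(\Psi')\ge\Phi_q(\Psi(I-O))+\gamma J\ge\Phi_q(\Psi)-4q\operatorname{tr}(M^TO)+\gamma J. \tag{25}$$

The second inequality is convexity. For $O=I$, the first shows that $\max F_q$ has order $J^{q+1}$, as used in section 2.

Near-optimality and (25) imply $\operatorname{tr}(M^TO)\ge\gamma J/8-o(J)$. The spectral projection of $|M|$ for $[0,\gamma/16]$ satisfies $\operatorname{tr}(M^TO)\le\gamma J/16$. For large $J$, its rank is therefore below $\delta J$.

**Step 3: localization.** By the Weierstrass theorem there is a polynomial $\pi$ such that $|1-x\pi(x^2)|$ is at most $2$ on $[0,C]$ and at most $\sqrt\delta$ on $[\gamma/16,C]$. Step 2 and (24) give

$$\|\Psi-PG\,\pi(G^*PG)\|_{HS}\le\sqrt{5\delta J}+o(\sqrt J).$$

Replace each occurrence of $P$ by $P_L$, one at a time. The total change is at most $C_\pi\|P-P_L\|_{HS}$, with $C_\pi$ independent of $J$ and $L$. For a new, sufficiently large $L$ and all large $J$,

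$$X=P_LG\,\pi(G^*P_LG)\quad\text{satisfies}\quad\|\Psi-X\|_{HS}^2\le6\delta J .$$

By (23), the maps $G:\ell^1\to L^1$ and $G^*:L^1\to\ell^1$ are bounded independently of $J$. The projection $P_L$ has norm at most $2L^d$ on $L^1$. Thus $X_i=P_Ly_i$ with $\|y_i\|_1\le\Lambda$, where $\Lambda$ is independent of $i$ and $J$.

Since $\Pi_L(x,x)\le2$, we have $\|1_BX_i\|\le\sqrt2\|1_By_i\|_1$, and so

$$\sum_B\|1_BX_i\|\le\sqrt2\Lambda .$$

Outside the $N$ blocks with the largest terms in this sum, $X_i$ has squared norm at most $2\Lambda^2/N$. The mean squared norm of the $\psi_i$ outside these blocks is therefore at most $12\delta+4\Lambda^2/N$. Choose $\delta$ small, then $N$ large, and put $R=2\sqrt dL$. ∎

#### Proof of Theorem 8

Here $w\to1$ uniformly. We write $o_L(1)$ for quantities that vanish when first $J\to\infty$ and then $L\to\infty$.

**Upper bound.** The sharp Hausdorff–Young inequality in the plane states that $\|y\|_4^4\le\frac{16}{27}\|\hat y\|_{4/3}^4$ (Beckner, 1975). Since $\Omega$ has area one, it gives

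$$\|y\|_4^4\le\tfrac{16}{27}\|y\|_2^4\qquad\text{whenever }y=\Pi y .$$

Identify each block with $Q$ and put $y_{iB}=\Pi(1_B\psi_i)$. Theorem 3 and (16) imply

$$\sum_{i,B}\|y_{iB}-1_B\psi_i\|^2=\sum_B\|(I-\Pi)1_BP\|_{HS}^2=o_L(1)J .$$

The functions $y_{iB}$ and $1_B\psi_i$ are uniformly bounded. The integrals of their fourth powers therefore differ by at most $C\|1_B\psi_i\|\,\|y_{iB}-1_B\psi_i\|$. By Cauchy–Schwarz these errors sum to $o_L(1)J$. The part of $V$ outside the blocks contributes $o(J)$.

With $b_i=\max_B\|1_B\psi_i\|^2$, we have $\sum_B\|y_{iB}\|^4\le b_i$. Since the $k_i$ are bounded,

$$\Phi_q(\Psi)\le\big(\tfrac{16}{27}\big)^q\sum_ib_i^q+o_L(1)J. \tag{26}$$

**Lower bound.** Let $\mathcal L$ be a hexagonal lattice with cells of area one. Its minimal distance is $\ell=(2/\sqrt3)^{1/2}$, and $\Omega$ has radius $\varrho=\pi^{-1/2}$. The nontrivial lattice translates of $\Omega$ meet $\Omega$ in six disjoint lenses. Their total area is

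$$\frac{12}\pi(\vartheta-\sin\vartheta\cos\vartheta)<0.075,\qquad\text{where }\cos\vartheta=\frac{\ell}{2\varrho}.$$

Define $\hat\varphi$ to be $1/\sqrt2$ on the lenses, $1$ on the rest of $\Omega$, and $0$ elsewhere. Then $\varphi$ is real and $\sum_{\zeta\in\mathcal L}\hat\varphi(\xi+\zeta)^2\le1$ almost everywhere. By Plancherel's theorem, the translates of $\varphi$ along the dual lattice form a family of operator norm at most one.

The function $b=1_\Omega*1_\Omega*1_\Omega$ is radial and nonincreasing. The formula for the overlap of two discs gives

$$\int_\Omega b=\int\beta^4=\frac{32}{\pi^2}\int_0^1\big(\arccos t-t\sqrt{1-t^2}\big)^2t\,dt=1-\frac{16}{3\pi^2}.$$

A ray from the origin that enters a lens stays in it until it leaves $\Omega$, because $\ell^2-\varrho^2>\varrho^2$. Hence $1-\hat\varphi$ is nondecreasing along rays within $\Omega$. Convexity of the fourth power, followed by Chebyshev's integral inequality on each ray, yields

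$$\int\varphi^4\ge\int\beta^4-4\int_\Omega b\,(1-\hat\varphi)\ge\Big(1-\frac{16}{3\pi^2}\Big)\big(1-0.3\,(1-2^{-1/2})\big)>0.419 .$$

On every block, take the translates of $\varphi$ centered in that block and restrict them to it. The resulting family $Y$ has norm at most one, has $(1+o_L(1))J$ members, and satisfies $\rho_Y\le1$. Also

$$\Phi(Y)=\Big(\int\varphi^4+o_L(1)\Big)J .$$

By (16), $\|(1_Q-\Pi_L)\Pi\|_{HS}^2=o(L^2)$. Together with Theorem 3, this gives $\|Y-PY\|_{HS}^2=o_L(1)J$. By (11), the admissible family $PY$ has the same value of $\Phi$ up to $o_L(1)J$.

Delete members or append zeros to make its length $J$. This again costs $o_L(1)J$. As in the proof of Theorem 7, some code does at least as well as this family. Jensen's inequality therefore gives

$$\liminf_{J\to\infty}J^{-1}\max\Phi_q\ge0.419^q .$$

Combine this with (26) and note that $0.419\cdot\frac{27}{16}>0.707$. The theorem follows for a sufficiently large fixed $L$ and $R=2\sqrt dL$. ∎
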